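# Gaming a Convex Classifier in the Dark

Claude

*Autonomous unpublished manuscript*

## Abstract

When a classifier is hidden, strategic users respond to an estimate of it. Ghalme et al. (2021) observed that a small disagreement between the two can grow into a large "price of opacity". We ask how small the disagreement must be for users to avoid this, if they may respond to their estimate in any way. For a Gaussian population in $\mathbb R^d$, Euclidean costs and convex acceptance regions, the answer is $e^{-\Theta(\sqrt d)}$. Below this threshold, an explicit response gives users nearly the outcomes and utility of transparency. For vanishing disagreement above it, the minimax price of opacity converges to a positive constant, which we determine exactly. For conjunctions of $k$ linear tests, disagreement $k^{-O(1)}$ suffices in every dimension.

## 1 Introduction

In strategic classification (Hardt et al., 2016), users pay to change their features in order to be accepted. Take a bank that approves a loan when the applicant passes several linear tests, or when a convex risk score is low enough. An applicant who knows the rule moves to the nearest approved point, provided she can afford it.

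Ghalme et al. (2021) study the case where the bank hides its rule $f$ and applicants respond to an estimate $\hat f$. They single out two sets. The *disagreement region* $S$ is where $f$ and $\hat f$ differ. The *enlargement set* $E$ contains the users whose outcome changes because they responded to $\hat f$. It can be much heavier than $S$.

Their examples have a simple cause: a best response stops exactly on the boundary of $\hat f$. Against a threshold classifier, a small safety margin removes the problem. This leaves open whether enlargement is a flaw of one response or a lack of information. *How light must $S$ be for some response to make $E$ light?*

**Our Results.** We keep the Gaussian population of Ghalme et al. and pass from thresholds to all convex classifiers in $\mathbb R^d$. Suppose users can afford distance $r$, the classifier accepts at least a fraction $a$ of unmodified users, and $S$ has mass at most $\epsilon\to0$. We show (Thm. 1) that the minimax price of opacity tends to

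$$1-\Phi\big(\Phi^{-1}(a)+r\big)\ \text{ if }\ \log(1/\epsilon)\ll\sqrt d,\qquad\text{and to }\ 0\ \text{ if }\ \log(1/\epsilon)\gg\sqrt d .$$

For $a=0.1$ and $r=1$, the first value is about $0.61$. In the worst case, an estimate with error $e^{-d^{0.49}}$ is asymptotically worth no more than one with error $1/\log d$.

The positive result uses an explicit response: center a narrow Gaussian at your features, and move to the centroid of the part that $\hat f$ accepts (Thm. 2). The negative result holds for every response, even when the ground truth is a halfspace and the firm's classifier is almost perfect under transparency (Thm. 5). We also give a dimension-free bound for conjunctions of linear tests (Sec. 3.3). Finally, we show that gaming a class of $d^2$ convex classifiers takes $e^{\Theta(\sqrt d)}$ samples in the worst case, although learning it takes $O(\log d)$ (Sec. 4).

**More Related Work.** Other models of partly informed users include those of Bechavod et al. (2022), Cohen et al. (2024) and Hikri and Rosenfeld (2026). They fix a model of user behavior, whereas we optimize over responses. With adaptively chosen queries, a nearly cheapest point of a convex target region can be found efficiently (Nelson et al., 2012). Our users cannot query.

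The closest results concern the transfer of adversarial examples. Tramèr et al. (2017) give accurate models between which perturbations do not transfer. Fawzi et al. (2018) use Gaussian isoperimetry to show that two nearly agreeing classifiers share perturbations. Prop. 6 combines their idea with Strassen's theorem, so that the move can be chosen without knowing $f$. Our main results show that this isoperimetric guarantee is optimal down to $\epsilon=e^{-o(\sqrt d)}$ and can be beaten from $e^{-O(\sqrt d)}$ on. We know of no earlier threshold of this kind.

Our upper bound is a quantitative form of the short-time heat asymptotics of Varadhan (1967). The centroid of a restricted Gaussian of variance $t$ is a known proxy for the projection, with worst-case error $\sqrt{td}$ (Darbon and Langlois, 2021). That bound needs $t\ll1/d$, which corresponds to disagreement $e^{-\Omega(d)}$. We show that $t\ll 1/\sqrt d$ is enough for a typical user. Gaussian noise is also used to make recourse robust by Pawelczyk et al. (2023). The scales $\sqrt d$ and $\log k$ are those of the convex influence bounds of De et al. (2022, 2023).

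Our lower bound uses random halfspaces at distance up to $d^{1/4}$, following Nazarov (2003). Klivans et al. (2008) show that learning general convex sets under the Gaussian takes $2^{\Omega(\sqrt d)}$ samples. That does not imply our bound, since our users already hold an excellent estimate.

## 2 Preliminaries and Our Learning Setup

**Classification.** Let $\gamma_v=\mathcal N(0,vI_d)$. Users are drawn from $\gamma=\gamma_1$ and have true labels $h(x)\in\{\pm1\}$. We write $\Phi$ for the standard normal CDF, $\bar\Phi=1-\Phi$, and $|\cdot|$ for the Euclidean norm. A classifier is *convex* if its acceptance region is closed and convex. The firm, called *Jury*, plays a convex $f$ with region $K$. We call $\gamma(K)$ its *acceptance rate* and put $\rho(x)=\operatorname{dist}(x,K)$.

**Strategic Classification.** A user, called *Contestant*, who moves from $x$ to $u$ has utility $f(u)-2|x-u|/r$, where $r>0$ is fixed. If she knows $f$, her best response $\Delta_f(x)$ is the nearest point of $K$ when $\rho(x)<r$, and is $x$ otherwise. Jury's transparent error is $\mathtt{err}(f,f)=\mathbb P\{h(x)\ne f(\Delta_f(x))\}$.

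**Responding in the Dark.** Contestant holds a convex estimate $\hat f$ with region $L$. The disagreement region is $S=K\triangle L$. A *response* is any measurable, possibly randomized, map $\Delta$ with $|\Delta(x)-x|\le r$. Longer moves are never profitable. A *response rule* assigns a response to each $\hat f$. It may use the parameters $d,a,r,\epsilon$, but not $f$.

## 3 Contestant in the Dark

### 3.1 Minimax Price of Opacity and Related Definitions

For a response $\Delta$, the enlargement event and the price of opacity are

$$E=\{f(\Delta_f(x))\neq f(\Delta(x))\},\qquad \mathrm{POP}=\mathbb P\{h(x)\ne f(\Delta(x))\}-\mathtt{err}(f,f).$$

For $\Delta=\Delta_{\hat f}$ these are the definitions of Ghalme et al. Up to a null set, $E=\{\rho(x)<r,\ \Delta(x)\notin K\}$. We always have $|\mathrm{POP}|\le\mathbb P(E)$, and $\mathrm{POP}=\mathbb P(E)$ when $h=f\circ\Delta_f$.

**Definition 1 (Minimax Price of Opacity).** Fix $a\in(0,1)$. Let

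$$\mathrm{POP}^\star_d(\epsilon)=\inf_{\text{response rules}}\ \sup_{h,f,\hat f}\ \mathrm{POP},$$

where $f,\hat f$ are convex with $\gamma(K)\ge a$ and $\gamma(S)\le\epsilon$.

By the preceding remarks, this is also the minimax value of $\mathbb P(E)$. Some bound on the acceptance rate is needed. Otherwise $K$ could be an unknown hyperplane and $L$ could be empty.

**The Centroid Response.** Neither response studied by Ghalme et al. handles convex classifiers. The best response fails already for nearby thresholds. Their *safe* Contestant continues in a straight line past the best response, which can fail even when $\hat f=f$. If $K$ is an acute planar wedge, an open set of users reach its apex and overshoot to a point outside $K$. We therefore use a different response. For a set $B$ and $z\sim\gamma$, let

$$Z^B_t(x)=\mathbb P\{x+\sqrt t z\in B\},\qquad M^B_t(x)=\mathbb E\big[x+\sqrt tz\ \big|\ x+\sqrt t z\in B\big].$$

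**Definition 2.** The *centroid response at scale $t$* moves $x$ to $M_t^L(x)$ if $Z^L_t(x)\ge e^{-r^2/2t}$, and stays at $x$ otherwise.

By Lemma 9(b) in the appendix, this move has length at most $r$.

### 3.2 Main Results

**Theorem 1.** Fix $a\in(0,1)$ and $r>0$, and let $\epsilon=\epsilon(d)\to0$. Then

$$\lim_{d\to\infty}\mathrm{POP}^\star_d(\epsilon)=\begin{cases}1-\Phi\big(\Phi^{-1}(a)+r\big)&\text{if }\log(1/\epsilon)/\sqrt d\to0,\\ 0&\text{if }\log(1/\epsilon)/\sqrt d\to\infty.\end{cases}$$

We now state the results from which this follows. Their proofs are in App. A.1.

**Below the Threshold.** The guarantee for the centroid response has no explicit dependence on $d$. It depends on how much the population's variance can grow before the acceptance rate collapses.

**Theorem 2.** Let $f,\hat f$ be convex. Suppose $\gamma_{1+\tau}(K)\ge e^{-A}$, where $\tau\in(0,1]$ and $A\ge1$. Let $t=\theta\tau$ with $0<\theta\le\frac12$. The centroid response at scale $t$ satisfies

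$$\mathbb P(E)\le\frac{10A}{r}\sqrt{\theta\log(2/\theta)}+4e^{r^2/2t}\,\gamma_{1+t}(S).\tag{1}$$

Its expected utility falls short of that of $\Delta_f$ by at most five times the right side of (1).

The main step shows that $Z^K_t$ encodes the distance to $K$ at typical points.

**Lemma 3.** Under the assumptions of Thm. 2, the function $2t\log(1/Z_t^K)-\rho^2$ is nonnegative, and its mean under $\gamma$ is at most $10A\,\theta\log(2/\theta)$.

Every region with acceptance rate at least $a$ admits $\tau=1/(2\sqrt d)$ with a constant $A$, which gives the following.

**Corollary 4.** Suppose $\gamma(K)\ge a$, $\gamma(S)\le\epsilon<1$, and $\theta:=4r^2\sqrt d/\log(1/\epsilon)\le\frac12$. The centroid response at scale $t=2r^2/\log(1/\epsilon)$ satisfies

$$\mathbb P(E)\le\frac{10\log(3/a^2)}{r}\sqrt{\theta\log(2/\theta)}+6\epsilon^{1/4}.$$

**Above the Threshold.** The next result uses a split Gaussian as ground truth.

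**Theorem 5.** Let $\alpha=\Phi^{-1}(a)$, $\beta>\alpha+r$ and $\delta>0$. Let $h(x)=1$ exactly when $x_1\le\beta$. Suppose $\epsilon=\epsilon(d)\in(0,1)$ has $\log(1/\epsilon)=o(\sqrt d)$. For all large $d$, there are a convex $\hat f$ and a class $\mathcal H$ of at most $d^2$ convex classifiers such that:

(a) every $f\in\mathcal H$ has $\gamma(K)\ge a$, $\gamma(S)\le\epsilon$ and $\mathtt{err}(f,f)\le\delta$;

(b) for every response, some $f\in\mathcal H$ has $\mathrm{POP}\ge\Phi(\beta)-\Phi(\alpha+r)-\delta$.

In the construction, Jury adds up small penalties from many random linear tests. A typical user fails many of them, each very narrowly. Almost everyone's total penalty is nearly the same, so the choice of tests barely affects the labels of unmodified users. Yet a user who knows the tests can remove her penalty by a move of length $o(1)$.

The constant in Thm. 5 cannot be improved.

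**Proposition 6.** If $2\sqrt\epsilon<a$, then in every dimension

$$\mathrm{POP}^\star_d(\epsilon)\le1-\Phi\big(\Phi^{-1}(a-2\sqrt\epsilon)+r\big)+\sqrt\epsilon .$$

The first case of Thm. 1 follows from Prop. 6 and Thm. 5, letting $\beta\to\infty$ and $\delta\to0$ after $d\to\infty$. The second case follows from Cor. 4.

### 3.3 Price of Opacity for Conjunctions of Linear Tests

For rules made of a few linear tests, the same response needs far less accuracy.

**Proposition 7.** For every $\delta>0$ there is $C=C(a,r,\delta)$ with the following property. Let $K$ and $L$ be intersections of at most $k$ halfspaces, $k\ge2$, in any dimension. If $\gamma(K)\ge a$ and $\gamma(S)\le\epsilon:=k^{-C}$, then the centroid response at scale $2r^2/\log(1/\epsilon)$ has $\mathbb P(E)\le\delta$.

**Discussion.** The positive results do not depend on users adopting our particular response. No user gains by being in the dark, and a user in $E$ with $\rho\le(1-\eta)r$ loses utility at least $2\eta$. By inequality (2) of the appendix, any response with expected utility loss $\ell$ therefore has

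$$\mathbb P(E)\le\eta\log(1/a)+\frac{\ell}{2\eta}\qquad\text{for all }\eta\in(0,1).$$

A Bayesian Contestant with a correct prior on the admissible pairs $(f,\hat f)$ loses no more on average than the centroid response does. By the utility bound in Thm. 2, her expected enlargement is also small in the regimes of Cor. 4 and Prop. 7.

## 4 All-Powerful Contestant

Contestant might do better by using her data directly. Suppose she knows Jury's class $\mathcal H$ and sees $T_C=\{(x_i,f(x_i))\}_{i=1}^m$, with the $x_i$ drawn independently from $\gamma$. Her move may be any randomized function of $x$ and $T_C$.

**Proposition 8.** Consider classes of convex classifiers with acceptance rate at least $a$. Fix $0<\delta<1-\Phi(\Phi^{-1}(a)+r)$. There are $c,C>0$, depending only on $a,r,\delta$, such that:

(a) For every class of VC dimension $V\ge1$, a sample of size $Ve^{C\sqrt d}$ suffices for $\mathbb P(E)\le\delta$.

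(b) For all large $d$, there are a ground truth $h$ and a class of at most $d^2$ classifiers such that every Contestant with $m\le e^{c\sqrt d}$ has $\mathrm{POP}>\delta$ against some member of the class.

Here probabilities include the draw of $T_C$.

*Proof.* (a) Take $\epsilon=e^{-C'\sqrt d}$ with $C'$ so large that the bound of Cor. 4 is at most $\delta/2$. With $O((V\log(1/\epsilon)+\log(2/\delta))/\epsilon)$ samples, a consistent $\hat f\in\mathcal H$ has $\gamma(S)\le\epsilon$ with probability at least $1-\delta/2$ (Blumer et al., 1989). Apply the centroid response to it.

(b) First let $m=e^{o(\sqrt d)}$. Apply Thm. 5 with $\epsilon=1/(dm)$, choosing its parameters so that its lower bound exceeds $\delta$. Running Contestant on $m$ Gaussian points labeled by $\hat f$ defines a response that does not depend on $f$. For each $f\in\mathcal H$, the labels given by $f$ are identical except with probability $m\epsilon=1/d$. So the conclusion holds for large $d$ along every sequence $m=e^{o(\sqrt d)}$.

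If no $c$ worked, the conclusion would fail with $c=1/i$ in some dimensions $d_1<d_2<\cdots$. These failures would lie along one such sequence, a contradiction. ∎

Conjunctions of $k$ linear tests have VC dimension $O(dk\log k)$ (Blumer et al., 1989). Using Prop. 7 in the proof of (a) shows that $d\,k^{O(1)}$ samples suffice for them.

## 5 Discussion

For thresholds, enlargement comes from stopping too close to the boundary. For convex classifiers in high dimension, it can reflect missing information that no safety margin replaces. A firm may publish a surrogate that matches its rule on all but an $e^{-d^{0.49}}$ fraction of users, and still reject a constant fraction who would have been accepted under transparency.

Our results are worst-case statements for Gaussian populations and Euclidean costs. We have not determined the limit when $\log(1/\epsilon)/\sqrt d$ tends to a positive constant, or whether the dependence on $k$ in Prop. 7 is optimal. The sample complexity of gaming the class of all convex classifiers, whose VC dimension is infinite, also remains open.

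## A Missing Proofs

Write $B^r=\{x+u: x\in B,\ |u|\le r\}$. We use five known facts.

- **Log-concavity** (Prékopa, 1973). Convolutions of log-concave functions are log-concave. For convex $B,B'$ and $\eta\in(0,1)$, we have $\gamma((1-\eta)B+\eta B')\ge\gamma(B)^{1-\eta}\gamma(B')^\eta$.
- **Grünbaum's inequality** (Lovász and Vempala, 2007). Under a log-concave probability density, every halfspace containing the mean has probability at least $1/e$.
- **Gaussian isoperimetry** (Borell, 1975). For Borel $B$, we have $\gamma(B^r)\ge\Phi(\Phi^{-1}(\gamma(B))+r)$.
- **Strassen's theorem** (1965). Let $\mu,\nu$ be Borel measures of equal finite mass on Polish spaces, let $\mathcal R$ be a closed relation, and let $p\ge0$. If $\mu(B)\le\nu(\mathcal R[B])+p$ for all open $B$, then some coupling has mass at most $p$ outside $\mathcal R$.
- **Nazarov's inequality** (Chernozhukov et al., 2017). Moving each of $k$ halfspaces inward by $\eta$ lowers the Gaussian measure of their intersection by at most $\eta(\sqrt{2\log k}+2)$.

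### A.1 Proofs of Results in Section 3.2

We begin with properties of the heat flow of a convex set. Part (e) is a case of reverse hypercontractivity (Borell, 1982). Part (c) starts from a standard inequality that also underlies the bound of Darbon and Langlois (2021).

**Lemma 9.** Let $K$ be closed and convex with $\gamma(K)>0$. Put $\varphi_t=-\log Z_t^K$, $H_t=\operatorname{tr}\nabla^2\varphi_t$ and $M=M_t^K(x)$. Then:

(a) $0\preceq\nabla^2\varphi_t\preceq I/t$ and $\partial_t\varphi_t=\frac12(H_t-|\nabla\varphi_t|^2)$.

(b) $\rho^2\le|M-x|^2=t^2|\nabla\varphi_t|^2\le2t\varphi_t$.

(c) $t^2|\nabla\varphi_t|^2\le\rho^2+2t^2H_t$.

(d) $\gamma_v(K)^v\le\gamma(K)$ for $v\ge1$.

(e) $\mathbb E_{x\sim\gamma}\,\varphi_t(\sqrt{v-t}\,x)\le\frac vt\log\frac1{\gamma_v(K)}$ for $0<t<v$.

*Proof.* Let $U$ have law $\mathcal N(x,tI)$ conditioned on $K$. Differentiating under the integral gives

$$\nabla\varphi_t=\frac{x-M}{t},\qquad\nabla^2\varphi_t=\frac It-\frac{\operatorname{Cov}(U)}{t^2}.$$

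(a) The function $\varphi_t$ is convex by Prékopa's theorem, and the upper bound follows from the display. The last identity is the heat equation for $Z^K_t$. In particular, $\varphi_t$ and the derivatives appearing here grow at most quadratically in $x$, locally uniformly in $t$. This justifies the differentiations and Gaussian integrations by parts below.

(b) The first inequality holds because $M\in K$. For any $\xi$, Jensen's inequality gives

$$e^{\langle\xi,M-x\rangle}\le\mathbb E\,e^{\langle\xi,U-x\rangle}\le e^{t|\xi|^2/2}/Z_t^K(x).$$

Take $\xi=(M-x)/t$.

(c) Let $p$ be the point of $K$ nearest to $x$. For $0<\sigma\le1$, the set $p+\sigma(K-p)$ lies in $K$. Its $\mathcal N(x,tI)$-measure is proportional to

$$\sigma^d\int_K e^{-|p+\sigma(u-p)-x|^2/2t}\,du,$$

so this expression has nonnegative derivative at $\sigma=1$. That is, $\mathbb E\langle U-x,U-p\rangle\le td$. Subtracting $\operatorname{tr}\operatorname{Cov}(U)=td-t^2H_t$ gives

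$$\langle M-x,M-p\rangle\le t^2H_t .$$

The left side equals $\frac12(|M-x|^2+|M-p|^2-\rho^2)$, and (c) follows.

(d) By (a) and (b), $\partial_t(t\varphi_t)\ge\varphi_t-\frac t2|\nabla\varphi_t|^2\ge0$. Hence $v\varphi_v(0)\ge\varphi_1(0)$.

(e) Let $G(t)=\int\varphi_t\,d\gamma_{v-t}$. By (a) and (b),

$$G'(t)=\int\big(\partial_t\varphi_t-\tfrac12H_t\big)\,d\gamma_{v-t}=-\tfrac12\int|\nabla\varphi_t|^2\,d\gamma_{v-t}\ge-G(t)/t .$$

So $tG(t)$ is nondecreasing, and it tends to $v\varphi_v(0)$ as $t\uparrow v$. ∎

**Proof of Lemma 3.** Nonnegativity is Lemma 9(b). Let $0<s\le\tau/2$ and $\sigma=\sqrt{1+\tau-s}$, so that $\sigma\ge1+\tau/5$. By convexity,

$$\varphi_s(\sigma x)\ge\varphi_s(x)+(\sigma-1)\langle x,\nabla\varphi_s(x)\rangle .$$

Gaussian integration by parts gives $\mathbb E\langle x,\nabla\varphi_s\rangle=\mathbb EH_s\ge0$. Lemma 9(e) with $v=1+\tau$ now yields

$$\mathbb E\varphi_s+\frac\tau5\,\mathbb EH_s\le\frac{2A}s .$$

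Both terms are nonnegative, so $\mathbb E\varphi_{\tau/2}\le4A/\tau$ and $\mathbb EH_s\le10A/(\tau s)$.

By Lemma 9(a) and (c), at every $x$,

$$-\partial_s\Big(\varphi_s-\frac{\rho^2}{2s}\Big)=\frac12|\nabla\varphi_s|^2-\frac12H_s-\frac{\rho^2}{2s^2}\le\frac12H_s .$$

Integrating from $t$ to $\tau/2$ and taking expectations,

$$\mathbb E\Big[\varphi_t-\frac{\rho^2}{2t}\Big]\le\frac{4A}\tau+\frac{5A}\tau\log\frac1{2\theta}\le\frac{5A}\tau\log\frac2\theta .$$

Multiply by $2t=2\theta\tau$. ∎

**Proof of Theorem 2.** Put $z_0=e^{-r^2/2t}$, $q=\sqrt{\theta\log(2/\theta)}$ and $W=2t\varphi_t+t-\rho^2$. By Lemma 3 and $t\le\theta$, we have $W\ge0$ and $\mathbb EW\le11Aq^2$. Define two exceptional sets,

$$X_1=\{Z_t^S>z_0/4\},\qquad X_2=\{\rho\le r,\ \rho^2+W>r^2\}.$$

*Outside $X_1$, every centroid move is accepted.* Suppose $x\notin X_1$ and $Z^L_t(x)\ge z_0$. The law $\mathcal N(x,tI)$ conditioned on $L$ is log-concave. It gives the complement of $K$ probability at most $Z_t^S/Z_t^L\le1/4$. If its mean were outside $K$, some halfspace would contain the mean and miss $K$. That halfspace would have probability at least $1/e>1/4$, a contradiction.

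*Outside $X_1\cup X_2$, every user with $\rho\le r$ makes the centroid move.* For such a user $2t\varphi_t+t\le r^2$, so $Z^K_t\ge\sqrt e\,z_0$. Therefore

$$Z_t^L\ge Z_t^K-z_0/4\ge\tfrac34Z_t^K\ge z_0 .$$

By Lemma 9(b) applied to $L$, her squared travel distance is at most $2t\varphi_t+2t\log\frac43\le\rho^2+W$.

It follows that $\mathbb P(E)\le\gamma(X_1)+\gamma(X_2)$.

*The exceptional sets are small.* Since $\mathbb EZ_t^S=\gamma_{1+t}(S)$, Markov's inequality bounds $\gamma(X_1)$ by the second term of (1).

For $\eta\in(0,1)$ we have $(1-\eta)K^r+\eta K\subseteq K^{(1-\eta)r}$. Log-concavity gives $\gamma(K^{(1-\eta)r})\ge\gamma(K^r)\gamma(K)^\eta$, and so

$$\mathbb P\{(1-\eta)r<\rho\le r\}\le\eta\log\frac1{\gamma(K)} .\tag{2}$$

By Lemma 9(d), $\log(1/\gamma(K))\le2A$. A point of $X_2$ with $\rho\le(1-\eta)r$ has $W>\eta r^2$. Thus

$$\gamma(X_2)\le2A\eta+\frac{11Aq^2}{\eta r^2}.$$

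Taking $\eta=2q/r$ gives $\gamma(X_2)\le10Aq/r$. If $2q/r\ge1$, this bound is trivial. This proves (1).

*Utility.* On $X_1\cup X_2$ the loss is at most $4$. Elsewhere, a user with $\rho>r$ does not move, since a move would put her in $K$. She loses nothing. A user with $\rho\le r$ is accepted and loses at most $2\sqrt W/r$. The mean of this last quantity is at most $2\sqrt{11A}\,q/r\le10Aq/r$. ∎

**Proof of Corollary 4.** For any Borel set $B$ and variances with $|1-u/v|\le1/(2\sqrt d)$, Cauchy–Schwarz gives

$$\gamma_u(B)^2\le\gamma_v(B)\int\Big(\frac{d\gamma_u}{d\gamma_v}\Big)^2d\gamma_v=\gamma_v(B)\big(1-(1-u/v)^2\big)^{-d/2}\le2\gamma_v(B).$$

Take $\tau=1/(2\sqrt d)$, so that $t=\theta\tau$. Then $\gamma_{1+\tau}(K)\ge a^2/2$ and $\gamma_{1+t}(S)\le\sqrt{2\epsilon}$. Apply Thm. 2 with $A=\log(3/a^2)$, noting that $e^{r^2/2t}=\epsilon^{-1/4}$. ∎

**Proof of Theorem 5.** Write $x=(s,y)\in\mathbb R\times\mathbb R^n$, where $n=d-1$. Fix a small $\kappa>0$ such that $B:=\beta-r-\alpha-\kappa>0$. Asymptotic notation refers to $d\to\infty$ with $\alpha,\beta,r,\kappa$ fixed.

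*Construction.* Set

$$\ell=1+\log\frac1\epsilon,\quad\omega=\Big(\frac{\sqrt n}{\ell}\Big)^{1/4},\quad\lambda=\ell\omega,\quad b=\omega\sqrt\ell,\quad N=\Big\lceil\frac{\lambda}{\bar\Phi(b)}\Big\rceil,\quad J=d^2 .$$

Then $\omega\to\infty$, and

$$\ell=o(\lambda),\qquad\lambda=o(b^2),\qquad\omega b^2=o(\sqrt n),\qquad\log N=O(b^2).$$

Draw independent $g_{ji}\sim\mathcal N(0,I_n/n)$ for $0\le j\le J$ and $1\le i\le N$. Define the nonnegative convex functions

$$F_j(y)=\frac B\lambda\sum_{i=1}^N b\,\big(\langle g_{ji},y\rangle-b\big)_+$$

and the closed convex sets

$$L=\{|y|\le\sqrt n+\omega,\ \ s+F_0(y)\le\beta-r\},\qquad K_j=L\cap\{s+F_j(y)\le\beta-r+\kappa\}\quad(1\le j\le J).$$

Let $\hat f$ accept $L$ and let $f_j$ accept $K_j$. Define the shells

$$\Sigma=\{y:\ \big||y|-\sqrt n\big|\le\omega\},\qquad\Sigma_0=\{y:\ \big||y|-\sqrt n\big|\le\omega-r\}.$$

A Gaussian $y$ lies in $\Sigma_0$ with probability $1-o(1)$. In Steps 1–4, probabilities and expectations are over the $g_{ji}$.

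*Step 1: the penalty is nearly constant.* Fix $y$, and let $\xi=b(\langle g_{01},y\rangle-b)_+$. The inner product is a centered normal with standard deviation $\sigma=|y|/\sqrt n$. On $\Sigma$ we have $\sigma=1+o(b^{-2})$. Hence, for each fixed real $u$ and uniformly on $\Sigma$,

$$\bar\Phi\big((b+u/b)/\sigma\big)\big/\bar\Phi(b)\to e^{-u}.\tag{3}$$

We also have $\bar\Phi(z+z')\le\bar\Phi(z)e^{-zz'}$ for $z,z'\ge0$. Together with monotonicity in $\sigma$, this gives, for large $d$,

$$\mathbb P\{\xi>u\}\le2\bar\Phi(b)e^{-u/2}\qquad\text{for all }u\ge0\text{ and }|y|\le\sqrt n+\omega.\tag{4}$$

By (3), (4) and dominated convergence, $\mathbb E\xi=(1+o(1))\bar\Phi(b)$ and $\mathbb E\xi^2=O(\bar\Phi(b))$ on $\Sigma$. So $F_j(y)$ has mean $B+o(1)$ and variance $O(1/\lambda)$. Therefore

$$F_j(y)\to B\ \text{ in probability, uniformly over }y\in\Sigma.\tag{5}$$

Since $\beta-r-B=\alpha+\kappa$, it follows that $\mathbb E\,\gamma(\{s\le\alpha+\kappa/2\}\setminus K_j)\to0$. Thus $\gamma(K_j)\ge a$ with probability $1-o(1)$.

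*Step 2: the disagreement is small.* A point of $L\setminus K_j$ has $|y|\le\sqrt n+\omega$ and $F_j(y)-F_0(y)>\kappa$. For such $y$ and $|z|\le\frac14$, (4) gives

$$\mathbb Ee^{z\xi}\le1+z\,\mathbb E\xi+z^2\,\mathbb E[\xi^2e^{\xi/4}]\le\exp\big(z\,\mathbb E\xi+C_0z^2\bar\Phi(b)\big)$$

with an absolute constant $C_0$. The means cancel in $F_j-F_0$. For a sufficiently small constant $z>0$, we get

$$\mathbb P\{F_j(y)-F_0(y)>\kappa\}\le\exp\big(-z\kappa\lambda/B+2C_0z^2N\bar\Phi(b)\big)=e^{-\Omega(\lambda)}=o(\epsilon).$$

By Fubini and Markov, $\gamma(L\setminus K_j)\le\epsilon$ with probability $1-o(1)$.

*Step 3: an informed user removes the penalty.* Fix $j\ge1$ and $y\in\Sigma_0$. List the $2N$ vectors defining $F_0$ and $F_j$ as $g_i$. Let $Y_i=\langle g_i,y\rangle$, and let $g_i^\perp$ be the component of $g_i$ orthogonal to $y$. The $g_i^\perp$ are independent, centered, and independent of all the $Y_i$. Put

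$$w=2\sum_i(Y_i-b)_+\,g_i^\perp,$$

and let $w_i$ be this sum without its $i$-th term. We have

$$\mathbb E|w|^2\le4\,\mathbb E\sum_i(Y_i-b)_+^2=O(\lambda/b^2)=o(1).$$

With probability $1-o(1)$, the following hold for all $i$ simultaneously.

1. $\frac12\le|g_i^\perp|^2\le2$. This follows from $\chi^2$ concentration, as $\log N=o(n)$.
2. $|w|=o(1)$ and $|w_i|\le1$. This follows from the last display and item 1.
3. $|\langle g_i^\perp,w_i\rangle|\le2|w_i|\sqrt{\log(2N)/n}$. Given $w_i$, this inner product has law $\mathcal N(0,|w_i|^2/n)$, so the total failure probability is at most $1/N$.

Let $\zeta=2b\sqrt{\log(2N)/n}=O(b^2/\sqrt n)=o(1)$. Under items 1–3,

$$\langle g_i,y-w\rangle=Y_i-2(Y_i-b)_+|g_i^\perp|^2-\langle g_i^\perp,w_i\rangle\le\min(Y_i,b)+\zeta/b .$$

Once $\zeta\le1$, this implies

$$F_0(y-w)+F_j(y-w)\le\frac{B\zeta}\lambda\,\#\{i:Y_i>b-1/b\}.$$

By (3), the expected count is $O(\lambda)$. So the left side tends to $0$ in probability, uniformly over $y\in\Sigma_0$.

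Now fix $s<\beta$, and choose $s'<\beta-r$ with $|s'-s|<r$. With probability $1-o(1)$, the point $(s',y-w)$ lies in $K_j$ at distance less than $r$ from $(s,y)$. Conversely, $K_j\subseteq\{s\le\beta-r\}$, so no user with $s>\beta$ reaches $K_j$. Dominated convergence gives $\mathbb E\,\mathtt{err}(f_j,f_j)\to0$. Thus $\mathtt{err}(f_j,f_j)\le\kappa$ with probability $1-o(1)$.

*Step 4: no point lowers many penalties at once.* With probability $1-o(1)$, all $|g_{ji}|\le2$, and then every $F_j$ is $2BbN$-Lipschitz. Fix a $\kappa/(2BbN)$-net of $\Sigma$, contained in $\Sigma$, of size

$$\exp\big(O(n(b^2+\log n))\big)=e^{o(J)}.$$

At a net point, the events $\{F_j<B-\kappa\}$ for $1\le j\le J$ are independent, and each has probability $o(1)$ by (5). By Hoeffding's inequality, more than $\kappa J$ of them occur with probability at most $e^{-\kappa^2J/2}$. A union bound shows that, with probability $1-o(1)$,

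$$\#\{j\ge1:F_j(y')<B-2\kappa\}\le\kappa J\qquad\text{for every }y'\in\Sigma.\tag{6}$$

*Step 5: conclusion.* Call $j$ good if the conclusions of Steps 1–3 hold for it. By Markov's inequality, at least $J/2$ indices are good with probability $1-o(1)$. Fix a realization where this and (6) hold, and let $\mathcal H$ consist of the good $f_j$. For $\kappa\le\delta$, this proves (a).

Consider a user with $y\in\Sigma_0$ and $s>\alpha+r+4\kappa$. Every point $(s',y')$ she can reach has $y'\in\Sigma$ and $s'>\alpha+4\kappa$. It lies in $K_j$ only if

$$F_j(y')\le\beta-r+\kappa-s'<B-2\kappa .$$

By (6), this holds for at most a $2\kappa$ fraction of the good indices. Averaging over them, for every response some $f\in\mathcal H$ accepts at most a fraction $\Phi(\alpha+r+4\kappa)+2\kappa+o(1)$ of the users. A fraction $\Phi(\beta)$ have $h=1$. For this $f$,

$$\mathrm{POP}\ge\Phi(\beta)-\Phi(\alpha+r+4\kappa)-3\kappa-o(1).$$

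Taking $\kappa$ small proves (b). ∎

**Proof of Proposition 6.** Let $p=1-\Phi(\Phi^{-1}(a-2\sqrt\epsilon)+r)$. Let $\nu$ be $\epsilon^{-1/2}$ times the restriction of $\gamma$ to $L$. Since $\gamma(L)\ge a-\epsilon$, its mass exceeds $1$.

We claim that $\gamma(B)\le\nu(B^r)+p$ for every open $B$. This is trivial if $\nu(B^r)\ge1$. Otherwise $B'=L\setminus B^r$ has $\gamma(B')\ge a-2\sqrt\epsilon$. The set $B$ is disjoint from $(B')^r$, so isoperimetry gives $\gamma(B)\le p$.

Relate $x$ to $u$ when $|x-u|\le r$. Add to $\gamma$ an isolated atom of mass $\nu(\mathbb R^d)-1$, related to every $u$. Strassen's theorem gives a coupling with $\nu$ that has mass at most $p$ on unrelated pairs. This coupling does not depend on $f$.

User $x$ draws $u$ from the coupling conditioned on $x$, and moves there if $|x-u|\le r$. She is rejected with probability at most $p+\nu(\mathbb R^d\setminus K)\le p+\sqrt\epsilon$. Almost every user in $E$ is rejected, so this bounds $\mathbb P(E)$. ∎

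### A.2 Proof of the Proposition in Section 3.3

**Proof of Proposition 7.** Write $K=\{x:\langle v_i,x\rangle\le b_i\text{ for all }i\}$ with unit vectors $v_i$. Set

$$\Lambda=\sqrt{2\log(4k/a)},\qquad\tau=\frac{a}{4\Lambda(\sqrt{2\log k}+2)} .$$

If $\langle v_i,x\rangle\le\min(\Lambda,\,b_i-\tau\Lambda)$ for all $i$, then $\sqrt{1+\tau}\,x\in K$. A union bound and Nazarov's inequality give

$$\gamma_{1+\tau}(K)\ge a-\frac a4-\frac a4=\frac a2.$$

So we may take $A=\log(3/a)$ in Thm. 2. Since $1/\tau=O_a(\log k)$ and $t=2r^2/(C\log k)$, we have $\theta=O_a(r^2/C)$. This is at most $\frac12$ for large $C$.

Up to a null set, $S$ is a union of at most $2k$ closed convex sets. Each is the part of one polytope that lies beyond one defining hyperplane of the other, and each has $\gamma$-measure at most $\epsilon$. Applying Lemma 9(d) with $v=1+t\le2$ to those of positive measure gives $\gamma_{1+t}(S)\le2k\sqrt\epsilon$. The second term of (1) is therefore at most $8k\epsilon^{1/4}=8k^{1-C/4}$. Both terms of (1) are at most $\delta/2$ once $C$ is large in terms of $a,r,\delta$. ∎
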